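# How Finely Can a Gaussian VAE with a Lipschitz Decoder Resolve Outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

One recipe for outlier detection with variational autoencoders (VAEs) is to shrink the decoder variance, prune superfluous latent dimensions, and stop before the test loss separates from the training loss. We determine how far this recipe can go with $n$ samples. Our data are a bi-Lipschitz image in $\mathbb R^d$ of an $r$-dimensional Gaussian, plus Gaussian noise of size $n^{-\nu}$. The map is either $C^s$ or a shallow ReLU network of fixed size (written $s=\infty$). The model is a Gaussian VAE with scalar decoder variance, $r\le\kappa<d$ latent dimensions and a $2n^\lambda$-Lipschitz decoder. For fixed dimensions, the best test negative log-likelihood (NLL) that a learner can guarantee with high probability is $-(d-r)\alpha\log n+O(\log\log n)$, where

$$\alpha=\min\Big\{\nu,\ \frac sr,\ \frac{d+2\lambda\kappa}{2(d-\kappa)}\Big\}.$$

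Among learners with test NLL $O(\log n)$, the smallest Gaussian corruption that the likelihood detects with a one-nat margin is $n^{-\alpha}$, up to logarithms. The third term applies even though the model class contains the true generator. Where it binds, pruning is harmful at leading order. For noiseless $C^2$ curves and $\lambda=0$, the best exponent requires $\kappa\ge 3d/4$, yet it is attained by a model that uses one latent dimension on every training point.

## 1 Introduction

Consider $n$ independent samples from a measure $\mu_{gt}$ concentrated near an $r$-dimensional manifold in $\mathbb R^d$. A Gaussian VAE (Kingma & Welling, 2014; Rezende et al., 2014) models them by

$$p(x)=\int \mathcal N\big(x\,|\,\mu_x(z),\gamma I\big)\,\mathcal N(z\,|\,0,I)\,dz,\qquad z\in\mathbb R^\kappa .$$

With a diagonal Gaussian encoder $q(z|x)$, the loss at a point $x$ is

$$\mathcal L(x)=\frac d2\log(2\pi\gamma)+\frac{\mathbb E_{q}\|x-\mu_x(z)\|^2}{2\gamma}+\mathbb{KL}\big[q(z|x)\,\|\,\mathcal N(0,I)\big]\ \ge\ -\log p(x).\tag{1}$$

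Points with large NLL are declared outliers.

Nalisnick et al. (2019) showed that this rule can fail badly. In response, *When Do Variational Autoencoders Know What They Don't Know?* (Anonymous) argues that it succeeds once $\gamma\to0$ and all but $r$ latent dimensions are pruned. That paper recommends taking any sufficiently large $\kappa$ and raising capacity until a gap appears between training and test NLL. It does not quantify the resolution this achieves, or what pruning costs on unseen data.

Related theory mostly concerns the training or population objective as $\gamma\to0$ (Dai & Wipf, 2019; Dai et al., 2021; Zheng et al., 2022; Lu et al., 2025). This objective can be unbounded below (Mattei & Frellsen, 2018), even along models with the wrong support (Koehler et al., 2022). In linear models, superfluous dimensions can overfit noise (Ichikawa & Hukushima, 2023). On the statistical side, Tang & Yang (2021) bound the excess risk of VAEs, and Chae et al. (2023) give Hellinger and Wasserstein rates for likelihood-based generators. The scale $n^{-s/r}$ is familiar from manifold estimation (Aamari & Levrard, 2019). To our knowledge, no earlier result determines how the best test likelihood depends on the latent dimension of the fitted model.

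The closest earlier idea is that rare tail observations force likelihood cross-validation to oversmooth a kernel density estimate (Schuster & Gregory, 1981; Hall, 1987). It is also known that leaving a well-specified class can help greatly under logarithmic loss (Foster et al., 2018). We show that a VAE suffers from the first effect, and we determine the exact exponent by which spare latent dimensions and spare capacity relieve it.

Section 2 explains the mechanism on an example. Section 3 states matching bounds for test likelihood and outlier resolution, and draws the consequences for pruning. All proofs are in the supplementary file.

## 2 The Cost of Unseen Parts of the Data Manifold

This section is informal. Suppose the data are Gaussian along a line, except that the line bends in an unknown direction just beyond the last training point. The bent part has mass about $1/n$. A model that continues straight pays about $1/\gamma$ nats there, so it needs $\gamma\gtrsim1/n$ to keep its test loss under control.

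A model can do better by preparing for every possible bend. It can afford about $n$ nats on so rare an event. By (1), this buys a latent code of norm $\sqrt n$ and a reconstruction error of $\sqrt{n\gamma}$. With an $L$-Lipschitz decoder, the points reachable on this budget have volume at most about $(L/\sqrt\gamma)^\kappa(n\gamma)^{d/2}$. The possible bends fill a volume of order one, so we need

$$\sqrt\gamma\ \gtrsim\ n^{-1/2}\,(L\sqrt n)^{-\kappa/(d-\kappa)}.\tag{2}$$

This floor decreases with $\kappa$ and does not involve $r$. The set that the model must cover is the set of *plausible* continuations of the manifold, and that set is $d$-dimensional.

## 3 Consequences for the VAE

Fix integers $1\le r\le\kappa<d$, a noise exponent $\nu\in(0,\infty]$ and a capacity exponent $\lambda\ge0$. An inlier is

$$X=f(Z)+\sigma_0\xi,\qquad Z\sim\mathcal N(0,I_r),\quad \xi\sim\mathcal N(0,I_d),\quad \sigma_0=n^{-\nu},$$

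with $Z,\xi$ independent. The value $\nu=\infty$ means no noise. The generator satisfies $\|f(0)\|\le1$ and

$$\tfrac12\|z-z'\|\le\|f(z)-f(z')\|\le2\|z-z'\|.$$

We consider two kinds of classes of such generators.

- For an integer $s\ge2$, the class $\mathcal F_s$ consists of those $f\in C^s$ whose partial derivatives of orders $2,\dots,s$ have norm at most one.
- The class $\mathcal F_\infty$ consists of those of the form $f(z)=f(0)+Az+\sum_{j=1}^m w_j(a_j^\top z-b_j)_+$. Here $m\ge1$ is fixed, $\|A\|,\|w_j\|,\|a_j\|\le2$ and $b_j\ge0$. For this class we set $s=\infty$ in all formulas.

A *learner* is any measurable, possibly randomized rule that maps $n$ inliers to a variance $\gamma>0$ and an $L$-Lipschitz decoder $\mu_x:\mathbb R^\kappa\to\mathbb R^d$, where $L=2n^\lambda$. It may know everything except $f$. The true generator is always an admissible decoder. The test NLL of the learned model is $\mathrm{NLL}=\mathbb E_X[-\log p(X)]$. Put

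$$\alpha_0=\min\Big\{\nu,\frac sr\Big\},\qquad \alpha_1=\frac{d+2\lambda\kappa}{2(d-\kappa)},\qquad \alpha=\min\{\alpha_0,\alpha_1\}.$$

Constants may depend on $d,r,\kappa,s,m,\nu,\lambda$, and $n$ is taken sufficiently large.

### 3.1 The Best Test Likelihood for Each Architecture

**Theorem 1** *There is a constant $C$ for which the following hold.*

*(a) For every learner there is $f\in\mathcal F_s$ such that, with probability at least $1-C/\log n$,*

$$\mathrm{NLL}\ \ge\ -(d-r)\,\alpha\log n-C\log\log n.\tag{3}$$

*On the same event, either $\gamma>n^{-2\alpha_1}(\log n)^{-C}$ or $\mathrm{NLL}\ge(\log n)^2/C$.*

*(b) Some learner, which also outputs a diagonal Gaussian encoder, satisfies for every $f\in\mathcal F_s$, with probability at least $1-C/n$,*

$$\mathrm{NLL}\ \le\ \mathbb E_X\mathcal L(X)\ \le\ -(d-r)\,\alpha\log n+C\log\log n.$$

*On the same event, $\mathbb E_X\mathcal L(X)$ exceeds the average training loss by at most $C$, and at every training point the last $\kappa-r$ coordinates of the encoder equal the prior.*

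The lower bound concerns the exact likelihood, while the upper bound is attained by the variational loss. The Gaussian encoder therefore costs nothing at leading order. Three regimes result.

**Rough or noisy data:** If $\alpha_0\le d/(2(d-r))$, then $\alpha=\alpha_0$ for every architecture considered. Taking $\kappa=r$ and $\lambda=0$ is optimal, in agreement with the advice of Anonymous.

**Smooth data, bounded capacity:** Suppose $\alpha_0>d/(2(d-r))$ and $\lambda=0$. The exponent $\alpha_0$ is reached if and only if

$$\kappa\ \ge\ d-\frac d{2\alpha_0}.$$

For noiseless $C^2$ curves this reads $\kappa\ge3d/4$. As long as $\kappa+1$ is below the threshold, passing from $\kappa$ to $\kappa+1$ gains

$$\frac{d(d-r)}{2(d-\kappa)(d-\kappa-1)}\log n\ >\ \frac12\log n$$

nats per test point, at leading order. For noiseless ReLU generators the gains continue up to $\kappa=d-1$, whatever $r$ is.

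**Smooth data, minimal latent dimension:** If instead $\kappa=r$, the exponent $\alpha_0$ is reached if and only if $\lambda\ge(2\alpha_0(d-r)-d)/(2r)$. The decoder must then be polynomially steeper than the generator it is learning.

When $\nu<\infty$, the data distribution is itself a VAE with $r$ latent dimensions, and its entropy is $-(d-r)\nu\log n+O(1)$ by Lemma 1 below. The best guaranteed value of $\mathbb{KL}[\mu_{gt}\|p]$ is thus $(d-r)(\nu-\alpha)\log n+O(\log\log n)$. For $\nu>\alpha_1$ this diverges, even when the generator has a single hidden unit.

### 3.2 Outlier Resolution under the Held-Out Rule

Call a learner *validated* if, for some constant $K_0$, it has $\mathrm{NLL}\le K_0\log n$ with probability $1-o(1)$, uniformly over $\mathcal F_s$. This is a weak form of the train/test rule. Even the model $\mathcal N(0,I)$ has bounded NLL, so the condition only excludes very large gaps.

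As outliers we take corrupted inliers $X'=X+\tau\xi'$, where $\xi'\sim\mathcal N(0,I_d)$ is independent. The learner also chooses a threshold $\vartheta$ from the training data. Its error with a one-nat margin is

$$\mathrm{err}_f(\tau)=\Pr[-\log p(X)>\vartheta]+\Pr[-\log p(X')\le\vartheta+1],$$

where the probabilities include the training sample.

**Theorem 2** *There is a constant $C$ for which the following hold.*

*(a) If $\tau\le n^{-\alpha}(\log n)^{-C}$, every validated learner has $\sup_{f\in\mathcal F_s}\mathrm{err}_f(\tau)\ge\frac12-o(1)$.*

*(b) If $\tau\ge n^{-\alpha}(\log n)^{C}$, the validated learner of Theorem 1(b) has $\sup_{f\in\mathcal F_s}\mathrm{err}_f(\tau)\to0$, with a threshold that does not depend on $\tau$.*

Take noiseless $C^2$ curves and $\lambda=0$. With $\kappa=1$ the resolution is $n^{-d/(2(d-1))}$, which is close to $n^{-1/2}$ for large $d$. With $3d/4\le\kappa<d$ it is $n^{-2}$.

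### 3.3 Superfluous Dimensions as a Necessary Reserve

A large nominal latent dimension does not help if the extra coordinates are switched off for all inputs.

**Corollary 3** *Let a learner output an $L$-Lipschitz decoder with any number of latent coordinates. Suppose that, outside a set of $\kappa$ coordinates that does not depend on the input, its diagonal encoder always equals the prior. Then, for some $f\in\mathcal F_s$, its test loss $\mathbb E_X\mathcal L(X)$ obeys the lower bound (3) with probability at least $1-C/\log n$.*

In Theorem 1(b), by contrast, the extra coordinates have zero KL divergence on every training point but are used on rare test points. A diagnostic based on training KL values, such as that of Anonymous, labels them all superfluous. When $\alpha_0>(d+2\lambda r)/(2(d-r))$, switching them off for all inputs strictly lowers the best achievable exponent.

### 3.4 Scope of the Results

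The results are asymptotic in $n$ with $d$ fixed. They concern a Gaussian prior and a scalar decoder variance. The test NLL is a population quantity, and the architectural lower bound comes from events of probability about $1/(n\log n)$, which a small validation set may miss. Theorem 2(a) concerns the exact likelihood with a margin, and does not cover other outlier scores. Finally, our learner uses exhaustive search and a discontinuous encoder. We make no claim that gradient training finds its solution.

## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 2019.

Anonymous. When do variational autoencoders know what they don't know? Manuscript under double-blind review.

R. Balka and T. Keleti. Lipschitz images and dimensions. *Advances in Mathematics*, 2024.

M. Chae, D. Kim, Y. Kim, and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 2023.

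B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

B. Dai, L. Wenliang, and D. Wipf. On the value of infinite gradients in variational autoencoder models. *NeurIPS*, 2021.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. *COLT*, 2018.

P. Hall. On Kullback–Leibler loss and density estimation. *Annals of Statistics*, 1987.

Y. Ichikawa and K. Hukushima. Learning dynamics in linear VAE: Posterior collapse threshold, superfluous latent space pitfalls, and speedup with KL annealing. arXiv:2310.15440, 2023.

D. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.

F. Koehler, V. Mehta, C. Zhou, and A. Risteski. Variational autoencoders in the presence of low-dimensional data: Landscape and implicit bias. *ICLR*, 2022.

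A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

Y. Lu, X. Zhu, T. He, and D. Wipf. Sparse autoencoders, again? *ICML*, 2025.

P.-A. Mattei and J. Frellsen. Leveraging the exact likelihood of deep latent variable models. *NeurIPS*, 2018.

E. Nalisnick, A. Matsukawa, Y. W. Teh, D. Gorur, and B. Lakshminarayanan. Do deep generative models know what they don't know? *ICLR*, 2019.

D. Rezende, S. Mohamed, and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

E. Schuster and G. Gregory. On the nonconsistency of maximum likelihood nonparametric density estimators. *13th Symposium on the Interface*, 1981.

C. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 1949.

R. Tang and Y. Yang. On empirical Bayes variational autoencoder: An excess risk bound. *COLT*, 2021.

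Y. Zheng, T. He, Y. Qiu, and D. Wipf. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

---

# Supplementary File

## 1. Notation and Three Lemmas

The letters $c,C$ denote positive constants, and $\Lambda$ denotes a quantity bounded by $(\log n)^C$. All three may change from line to line. We write $B_\rho$ for a closed ball of radius $\rho$ about the origin. A $\delta$-net of a set is a subset that comes within $\delta$ of each of its points.

We use three standard facts.

- An $L$-Lipschitz map from a subset of $\mathbb R^\kappa$ to $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^\kappa$ (Kirszbraun, 1934).
- A bounded subset of $C^s([-1,1]^r)$ has a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-r/s})$ (Kolmogorov & Tikhomirov, 1959).
- The average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-n\mu/8}$ (Chernoff's bound).

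**Lemma 1** *For $f\in\mathcal F_s$ and $v>0$, the density of $f(Z)+v\xi$ is at most $Cv^{-(d-r)}$. For $v\le1$, its entropy is $(d-r)\log v+O(1)$.*

*Proof.* The set $\{z:\|f(z)-x\|\le u\}$ has diameter at most $4u$, hence Gaussian mass at most $Cu^r$. Integrating in $u$ gives $\mathbb E\exp(-\|x-f(Z)\|^2/2v^2)\le Cv^r$. This proves the density bound, and with it the lower bound on the entropy. For the upper bound, restrict the integral defining the density at $f(Z)+v\xi$ to $\|z-Z\|\le v$. The result is at least $c\,v^{r-d}\exp(-\|Z\|^2-\|\xi\|^2)$. ∎

For a model $(\mu_x,\gamma)$, define the *excess*

$$e(x)=-\log p(x)-\tfrac d2\log(2\pi\gamma)=-\log\mathbb E_{z\sim\mathcal N(0,I_\kappa)}\exp\big(-\|x-\mu_x(z)\|^2/2\gamma\big)\ \ge 0.$$

**Lemma 2** *If $\gamma\le1$ and $t\ge1$, then $\mathrm{vol}\{x:e(x)\le t\}\le C\,t^{d/2}L^\kappa\gamma^{(d-\kappa)/2}$.*

*Proof.* Choose $R=C\sqrt t$ so that $\Pr[\|z\|>R]+e^{-R^2/2}<e^{-t}$. Then $e(x)\le t$ forces $x$ to lie within $R\sqrt\gamma$ of $\mu_x(B_R)$. The ball $B_R$ has an $(R\sqrt\gamma/L)$-net with at most $(3L/\sqrt\gamma)^\kappa$ points. That many balls of radius $2R\sqrt\gamma$ therefore cover the set. ∎

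The next lemma supplies the converse: a set with small covering numbers can be folded into a small latent ball. It combines two classical devices, a tour of a tree of nets and the interleaving of digits. Shannon (1949) discusses digit interleaving, and Balka & Keleti (2024) give related qualitative results on Lipschitz images.

**Lemma 3** *Let $A\subset\mathbb R^d$ be nonempty with diameter at most $\Delta$, and let $M\ge\Delta$ and $\delta_*>0$. Suppose that $A$ has a $\delta$-net of size at most $(M/\delta)^\kappa$ whenever $\delta_*\le\delta\le\Delta$. Then there are a finite $2\delta_*$-net $A'$ of $A$ and a map $\zeta:A'\to\mathbb R^\kappa$ with*

$$\|\zeta(x)-\zeta(x')\|\ge\|x-x'\|,\qquad \|\zeta(x)\|\le CM\log^2(2+M/\delta_*).$$

*Proof.* If $\Delta<2\delta_*$, one point suffices. Otherwise put $\delta_i=2^{-i}\Delta$, and let $I\ge1$ be the last index with $\delta_I\ge\delta_*$. Choose $\delta_i$-nets $N_i$ of the assumed sizes, with $N_0$ a single point, and set $A'=N_I$.

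Form a tree whose level $i$ is $N_i$, joining each point to a point of $N_{i-1}$ within distance $2\delta_i$. Give such an edge the integer length $2^{\kappa(I-i)}$. The total length is at most $I(M/\delta_I)^\kappa$. Traverse the tree depth first at unit speed, and let $t(x)$ be the time at which $x\in N_I$ is visited. This is an integer in $[0,2I(M/\delta_I)^\kappa]$.

If $x\ne x'$ have their last common ancestor at level $i-1$, then $\|x-x'\|\le8\delta_i$ and $|t(x)-t(x')|\ge2^{\kappa(I-i)}$. Hence

$$\|x-x'\|\le8\delta_I\,|t(x)-t(x')|^{1/\kappa}.\tag{S1}$$

Let $Q$ be minimal with $2^{\kappa Q}>2I(M/\delta_I)^\kappa$. Write $t(x)=\sum_{q=0}^{Q-1}\sum_{k=1}^{\kappa}b_{qk}2^{\kappa q+k-1}$ in binary, and define

$$\zeta_k(x)=16\,\delta_I\sum_{q=0}^{Q-1}b_{qk}\,(q+1)2^q .$$

Let $q$ be the largest index at which the bits of $x$ and $x'$ differ, say in coordinate $k$. Then $|t(x)-t(x')|<2^{\kappa(q+1)}$, so (S1) gives $\|x-x'\|\le16\delta_I2^q$. On the other hand,

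$$|\zeta_k(x)-\zeta_k(x')|\ge16\delta_I\big[(q+1)2^q-q(2^q-1)\big]\ge16\delta_I2^q .$$

Finally, $\|\zeta(x)\|\le C\delta_IQ2^Q\le CQI^{1/\kappa}M$, and both $Q$ and $I$ are $O(\log(2+M/\delta_*))$. ∎

## 2. Proof of Theorem 1(a) and Corollary 3

We draw $f$ at random and prove the claims with probability $1-O(1/\log n)$ over $f$, the sample and the learner's randomness. Averaging then yields a fixed $f$.

Define $b$ by $\Pr[Z_1>b]=1/(n\log n)$, so that $b\asymp\sqrt{\log n}$. Put $\eta=(n\log n)^{-1/r}$. Let $f(z)=(z,h(z))$, where

$$h(z)=w\,\chi(z_1-b)+\eta^s\sum_{j\in\mathbb Z^r}w_j\,\psi(z/\eta-j).\tag{S2}$$

The vectors $w,w_j$ are independent and uniform on $B_{c_0}\subset\mathbb R^{d-r}$.

- For $s<\infty$, take $\chi(u)=u_+^{s+1}/(1+u_+^{s+1})$. Take $\psi(u)=\prod_i[u_i(1-u_i)]^{s+1}$ on $[0,1]^r$ and $\psi=0$ elsewhere.
- For $s=\infty$, take $\chi(u)=u_+$ and omit the sum.

For a small constant $c_0$, every such $f$ lies in $\mathcal F_s$.

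**Step 1: The variance cannot be small.** Condition on the training latents, the training noise, all the $w_j$ and the learner's randomness. With probability at least $1-1/\log n$, no training latent has first coordinate above $b$. In that case the sample does not depend on $w$. The model is then fixed, while $w$ remains uniform.

For a test point, let $T=\{Z_1>b+1/b\}$. Gaussian tail estimates give $\Pr[T]\ge c/(n\log n)$ and show that the density of $Z$ given $T$ is at most $Cb$. On $T$ we also have $\chi(Z_1-b)\ge1/\Lambda$. Averaged over $w$, the law of $f(Z)$ given $T$ therefore has density at most $\Lambda$ on $\mathbb R^d$. Adding independent noise preserves this bound.

Set $\gamma_1=n^{-2\alpha_1}(\log n)^{-C_1}$. Suppose that $u=\gamma_1/\gamma\ge1$, and put $t=n(\log n)^3u^{(d-\kappa)/d}$. By Lemma 2 and the identity $\alpha_1(d-\kappa)=d/2+\lambda\kappa$,

$$\Pr_{w,X}[e(X)\le t\mid T]\ \le\ \Lambda\,n^{d/2}L^\kappa\gamma_1^{(d-\kappa)/2}\ \le\ \Lambda(\log n)^{-C_1(d-\kappa)/2}.$$

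Choose $C_1$ so that this is at most $1/\log n$. By Markov's inequality, $\Pr_X[e(X)>t\mid T]\ge1/2$ except for a set of $w$ of probability at most $2/\log n$. Since $e\ge0$, we then have

$$\mathrm{NLL}\ \ge\ \tfrac d2\log(2\pi\gamma)+\tfrac t2\Pr[T]\ \ge\ -C\log n-\tfrac d2\log u+c(\log n)^2u^{(d-\kappa)/d}.$$

The right side is at least $c(\log n)^2$, uniformly in $u\ge1$. Thus, with probability $1-O(1/\log n)$,

$$\gamma>\gamma_1\quad\text{or}\quad\mathrm{NLL}\ge c(\log n)^2.\tag{S3}$$

The second alternative implies (3). It remains to treat $\gamma>\gamma_1$, and we prove one bound for each term in $\alpha$.

**Step 2: The term $\alpha_1$.** Let $p_1$ be the marginal of $p$ on the first $r$ coordinates. Bounding the remaining Gaussian factors by their maxima gives $p(x)\le(2\pi\gamma)^{-(d-r)/2}p_1(x_{1:r})$. The vector $X_{1:r}$ is Gaussian with density at most one, so

$$\mathbb E\log p_1(X_{1:r})\le\log\mathbb E\,p_1(X_{1:r})\le0.$$

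Hence $\mathrm{NLL}\ge\frac{d-r}2\log\gamma_1=-(d-r)\alpha_1\log n-O(\log\log n)$.

**Step 3: The term $\nu$.** For $\nu<\infty$, Jensen's inequality and Lemma 1 give

$$\mathrm{NLL}\ge-\log\mathbb E\,p(X)\ge-(d-r)\nu\log n-C.$$

**Step 4: The term $s/r$.** Let $s<\infty$. Call a cell $\eta(j+[0,1)^r)$ *unseen* if it contains no training latent. Let $U$ be the event that the test latent lies in an unseen cell, so that $\Pr[U^c]\le n\eta^r=1/\log n$.

Condition on everything except the test point and the weights of unseen cells. This fixes the model. For $z$ in an unseen cell $j$, write $\bar\psi(z)=\psi(z/\eta-j)$. Then $h(z)$ is uniform on the ball with centre $w\chi(z_1-b)$ and radius $c_0\eta^s\bar\psi(z)$. Put

$$Y=\mathbf 1_U\,\big(\eta^s\bar\psi(Z)\big)^{d-r}p(X).$$

The density of $Z$ is at most one, so averaging over the unseen weights and the test point gives

$$\mathbb E\,Y\le C\,\mathbb E_\xi\iint p\big((z,y)+\sigma_0\xi\big)\,dy\,dz=C.$$

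By Markov's inequality, $\mathbb E_XY\le C\log n$ with probability at least $1-1/\log n$.

The fractional part of $Z/\eta$ has bounded density and $\log\psi$ is integrable, so $\mathbb E[\mathbf 1_U|\log\bar\psi(Z)|]\le C$. Jensen's inequality now gives

$$\mathbb E_X[\mathbf 1_U\log p(X)]\le\log(1+\mathbb E_XY)+(d-r)s\log(1/\eta)+C.$$

On $U^c$ we use $\log p\le-\frac d2\log(2\pi\gamma_1)\le C\log n$, which contributes at most $C$. Therefore $\mathrm{NLL}\ge-(d-r)(s/r)\log n-O(\log\log n)$. Steps 1–4 prove part (a). ∎

**Proof of Corollary 3.** Average the decoder over the switched-off coordinates under their prior. The result is an $L$-Lipschitz decoder on $\mathbb R^\kappa$. The KL term in (1) is unchanged, and by Jensen's inequality the reconstruction term does not increase. The original test loss is thus at least the NLL of the reduced model, to which Theorem 1(a) applies. ∎

## 3. Proof of Theorem 1(b)

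Set

$$\rho=\log n,\qquad K=(\log n)^{C_2},\qquad \varepsilon_0=Kn^{-\alpha},\qquad \gamma=\varepsilon_0^2 .$$

The constant $C_2\ge1$ is chosen last, and the exponents hidden in $\Lambda$ do not depend on it. Let $\varepsilon_j=2^j\varepsilon_0$, and let $J=O(\log n)$ be the first index with $\varepsilon_J\ge\rho$.

Write $\omega=\varepsilon_0^{-r/s}/n$. Then $\omega\le K^{-r/s}$ for finite $s$, and $\omega=1/n$ for $s=\infty$. In either case, $\omega$ can be made smaller than any prescribed negative power of $\log n$.

In the uniform norm on $B_\rho$, the class $\mathcal F_s$ has an $\varepsilon_j$-net $\mathcal G_j$ with

$$\log|\mathcal G_j|\le\Lambda\,\varepsilon_j^{-r/s}\qquad(0\le j\le J).$$

For finite $s$, apply the Kolmogorov–Tikhomirov bound to $u\mapsto\rho^{-s}f(\rho u)$. For $s=\infty$, discretize the parameters, noting that a unit with $b_j>2\rho$ vanishes on $B_\rho$.

**Step 1: Fit the manifold.** For $g\in\mathcal G_0$, let $G_g(x)$ be the least value of $\|z\|^2$ over $z\in B_\rho$ with $\|g(z)-x\|\le4\varepsilon_0$. Set $G_g(x)=\rho^2$ if there is no such $z$. The learner picks $g\in\mathcal G_0$ satisfying two conditions:

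- every training point is within $2\varepsilon_0$ of $g(B_\rho)$;
- the training average of $G_g$ is at most $2r$.

With probability $1-O(1/n)$, all training latents and all standardized noise vectors have norm at most $\rho$, and the latents have mean squared norm at most $2r$. Since $\sigma_0\rho\le\varepsilon_0$, the net element nearest to $f$ then qualifies. If nothing qualifies, the output is arbitrary.

Let $A_j=\{x:\operatorname{dist}(x,g(B_\rho))\le4\varepsilon_j\}$. We claim that, with probability $1-O(1/n)$,

$$\mathbb E_XG_g(X)\le4r,\qquad \Pr_X[X\notin A_j]\le\Lambda\,\varepsilon_j^{-r/s}/n\quad(0\le j\le J).\tag{S4}$$

For the first claim, Chernoff's bound shows that a fixed $g$ with $\mathbb E\,G_g>4r$ qualifies with probability at most $e^{-nr/(2\rho^2)}$. For large $C_2$ we have $\log|\mathcal G_0|\le\Lambda\omega n\le n/(4\rho^2)$, so a union bound applies.

For the second claim, consider $g'\in\mathcal G_j$ such that the $3\varepsilon_j$-neighbourhood of $g'(B_\rho)$ misses mass greater than $(\log|\mathcal G_j|+2\log n)/n$. This neighbourhood contains the whole sample with probability at most $n^{-2}/|\mathcal G_j|$. With probability $1-O(1/n)$, that happens for no $j$ and no $g'$. Now take $g'$ within $\varepsilon_j$ of $g$. Its neighbourhood contains the sample and is contained in $A_j$, which proves (S4).

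**Step 2: Fold each neighbourhood into latent space.** All the $A_j$ lie in $B_{11\rho}$, so put $\Delta=22\rho$. For $\delta\le\Delta$, first cover $g(B_\rho)$ at scale $\max\{\delta,\varepsilon_j\}$, and then cover the enlarged balls at scale $\delta$. This gives a $\delta$-net of $A_j$ of size

$$N_j(\delta)\le C\rho^r\delta^{-r}(1+\varepsilon_j/\delta)^{d-r}.$$

Define the nondecreasing sequence

$$R_j=\max\Big\{1,\ \big(\varepsilon_j^{\,d-r}\,\varepsilon_0^{-(d-\kappa)}L^{-\kappa}\big)^{1/d}\Big\}.$$

Since $r\le\kappa<d$, for $R_j\varepsilon_0\le\delta\le\Delta$ we have

$$\delta^\kappa N_j(\delta)\le\Lambda\big[1+\varepsilon_j^{\,d-r}(R_j\varepsilon_0)^{\kappa-d}\big]\le(\Lambda LR_j)^\kappa .$$

For $1\le j\le J$, apply Lemma 3 with $M=\Lambda LR_j$ and $\delta_*=R_j\varepsilon_0$, and divide the resulting map by $L$. We obtain a $2R_j\varepsilon_0$-net of $A_j$ whose points have codes of norm at most $\Lambda R_j$. The map from codes to net points is $L$-Lipschitz.

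**Step 3: Assemble the decoder.** On the half-space $H=\{z:z_1\le2\rho\}$, set $\mu_x(z)=g(Pz_{1:r})$, where $P$ is the projection onto $B_\rho$. This map is 2-Lipschitz.

Translate the $J$ code sets along the positive first axis, in increasing order of $j$, leaving gaps of length $\Delta$ from each other and from $H$. Since $R_j$ is nondecreasing and $J=O(\log n)$, the $j$-th set still has norms at most $\Lambda R_j$. Let $\mu_x$ send each code to its net point.

This partial map is $L$-Lipschitz on each piece. It is 1-Lipschitz between different pieces, because all its values lie in $B_{11\rho}$. Extend it by Kirszbraun's theorem, and project the values onto $B_{11\rho}$.

**Step 4: Choose the encoder.** There are three cases.

*Case $x\in A_0$.* Let $\hat z$ attain $G_g(x)$, with ties broken lexicographically. Use $\mathcal N(\hat z,\varepsilon_0^2I)$ on the first $r$ coordinates and the prior on the others. When the sampled code lies in $H$, the reconstruction error is at most $4\varepsilon_0+2\|z_{1:r}-\hat z\|$. The code leaves $H$ with probability at most $\varepsilon_0^2/\rho^2$, and the error is then at most $\Delta$. The mean squared error is therefore $O(\gamma)$, and (1) gives

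$$\mathcal L(x)=(d-r)\log\varepsilon_0+\tfrac12G_g(x)+O(1).\tag{S5}$$

*Case $x\in A_j\setminus A_{j-1}$.* Centre the encoder at the code of a nearest point of the $j$-th net, with standard deviation $\varepsilon_0/L$ in all $\kappa$ coordinates. The mean squared error is at most $CR_j^2\gamma$. The KL term is at most $\Lambda R_j^2+\kappa\log(L/\varepsilon_0)$. Hence

$$\mathcal L(x)\le(d-r)\log\varepsilon_0+\Lambda R_j^2 .$$

*Case $x\notin A_J$.* Use the prior. Then

$$\mathcal L(x)\le(d-r)\log\varepsilon_0+C(\|x\|^2+\rho^2)/\gamma.$$

**Step 5: Average over a test point.** The last case requires $\|Z\|>\rho$ or $\|\xi\|>\rho$. This has probability at most $e^{-c(\log n)^2}$, so by Cauchy–Schwarz its extra term contributes $o(1)$.

By (S4), the extra terms in the second case contribute at most

$$\Lambda\max_{0\le j\le J}\ \varepsilon_j^{-r/s}R_j^2/n .$$

As a function of $\varepsilon_j$, this expression is the maximum of two power functions, so it is largest at an endpoint. At $j=0$ we have $R_0=1$, and its value is $\omega$. At $j=J$, we use $\rho\le\varepsilon_J<2\rho$ together with

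$$\varepsilon_0^{\,d-\kappa}L^\kappa\ge K^{d-\kappa}n^{-d/2},$$

which follows from $\alpha\le\alpha_1$. The value there is at most $1/n+\Lambda K^{-2(d-\kappa)/d}$. For large $C_2$, the whole contribution is $o(1)$.

Combining the cases with (S4), we obtain

$$\mathcal L(x)\le(d-r)\log\varepsilon_0+D(x),\qquad D\ge0,\quad \mathbb E_XD(X)\le C.\tag{S6}$$

Since $\log\varepsilon_0=-\alpha\log n+C_2\log\log n$, this is the required bound. Every training point lies in $A_0$, so its last $\kappa-r$ coordinates follow the prior. By (S5), its loss is at least $(d-r)\log\varepsilon_0-C$, which bounds the train/test gap. ∎

## 4. Proof of Theorem 2

Write $\ell=-\log p$.

**Part (b).** Take $\vartheta=(d-r)\log\varepsilon_0+\log\log n$. By (1), (S6) and Markov's inequality, $\Pr[\ell(X)>\vartheta]=o(1)$. Since $p$ integrates to one, the set $\{\ell\le\vartheta+1\}$ has volume at most $e^{\vartheta+1}$. Lemma 1 with $v^2=\sigma_0^2+\tau^2$ then gives

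$$\Pr[\ell(X')\le\vartheta+1]\le C(\varepsilon_0/\tau)^{d-r}\log n.$$

This tends to zero when $\tau\ge\varepsilon_0(\log n)^2$.

**Part (a).** Draw $f$ as in (S2). It suffices to bound the average error. We distinguish which term attains $\alpha$.

*Case $\alpha=\alpha_1$.* Because the learner is validated, (S3) gives $\gamma>\gamma_1$ with probability $1-o(1)$. For large $C$, it follows that $\tau^2\|\xi'\|^2\le2\gamma$ with probability $1-o(1)$.

The function $\log p(x)+\|x\|^2/2\gamma$ is the logarithm of a mixture of exponentials of affine functions, so it is convex. Thus

$$\tfrac12\big[\ell(x+v)+\ell(x-v)\big]\le\ell(x)+\|v\|^2/2\gamma .$$

If $\ell(X)\le\vartheta$ and $\tau^2\|\xi'\|^2\le2\gamma$, at least one of $X\pm\tau\xi'$ has $\ell\le\vartheta+1$. By the symmetry of $\xi'$,

$$\Pr[\ell(X')\le\vartheta+1]\ge\tfrac12\Pr[\ell(X)\le\vartheta]-o(1).$$

The error is therefore at least $\frac12-o(1)$.

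*Case $\alpha=\nu$.* Here $\tau/\sigma_0\to0$, so the laws of $X$ and $X'$ differ by $o(1)$ in total variation. The error is at least $1-o(1)$.

*Case $\alpha=s/r$.* For large $C$ we have $\tau=o(\eta^s)$. Condition as in Step 4 of the proof of Theorem 1(a), which fixes $p$ and $\vartheta$. Averaged over the unseen weights, the law of $f(Z)$ on $U$ is the Gaussian density in $z$ times a uniform density on a ball. That ball has centre $w\chi(z_1-b)$ and radius $c_0\eta^s\bar\psi(z)$.

Fix $\beta>0$, and consider $z$ in an unseen cell with $\bar\psi(z)\ge\beta$ and $\|z\|\le1/\beta$. A translation of $\mathbb R^d$ of size $o(\eta^s)$ keeps $z$ in its cell. It changes the Gaussian density and the radius by factors $1+o(1)$, and it moves the centre by $o(1)$ times the radius. These estimates are uniform. The original and translated laws therefore share mass at least

$$(1-o(1))\Pr\big[U,\ \bar\psi(Z)\ge\beta,\ \|Z\|\le1/\beta\big].$$

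This tends to one as $n\to\infty$ and then $\beta\to0$. Since $\tau\|\xi'\|/\eta^s\to0$ in probability, and adding $\sigma_0\xi$ cannot increase total variation, the conditional laws of $X$ and $X'$ differ by $o(1)$. The error is again at least $1-o(1)$. ∎

**High-level picture:** The optimal decoder has two parts. Near the origin of latent space it is an ordinary pruned model of the observed manifold. Far out in the tail of the prior, it stores coarse codes for every place where the manifold might plausibly continue. The second part has negligible prior mass, so it does not cause outliers to be accepted. Its role is to cap the loss on rare surprises, which lets $\gamma$ be small for all other points. Lemmas 2 and 3 determine, up to logarithms, how much can be stored this way with $\kappa$ dimensions and Lipschitz constant $L$.
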